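# A Square-Root Law for Self-regulating Rate Control with Flexible Sigmoidal Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the utility lost when users with sigmoidal utility functions "self-regulate," that is, leave the network once the price settles at their maximum willingness to pay. Lee, Mazumdar, and Shroff proved that this mechanism is asymptotically optimal under the hypothesis that the departing users hold a vanishing share of the utility. We remove that hypothesis when users leave one at a time, the utility parameters are uniformly bounded, and each sigmoidal user is *flexible*: its rate keeps growing as the price falls through a window of fixed width below its willingness to pay. With $N$ users on $R$ routes, the loss is then $O(\sqrt{RN})$ for all capacities and all orders of departure, and this is tight for the worst order. Without flexibility, the mechanism may retain only about $1/L$ of the optimum on $L$ links, whatever the order. For a fixed non-degenerate network in which the willingness-to-pay values are independent with bounded densities, the total loss is $O(\log N/N)$ with high probability, which is below the constant guarantee given by the Shapley–Folkman lemma.

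## I. Introduction

Link prices lead selfish users to an optimal rate allocation when all utility functions are concave [2], [3]. Streaming services are better described by sigmoidal utility functions [4]. The demand of such a user jumps to zero at a critical price, so rates can oscillate even though prices converge.

Lee, Mazumdar, and Shroff [1] proposed that a user whose price settles at its critical value should stop transmitting. Their main efficiency result [1, Proposition 4] is conditional. It states that the ratio of achieved to optimal utility tends to one *if* the utility of the departing users, evaluated at the original dual optimum, is a vanishing fraction of the optimum. This is a hypothesis on the outcome of the algorithm. They noted that it fails when identical users leave together, and suggested perturbing the utilities or varying the users' patience. However, each departure moves the prices and can trigger another, and their analysis does not control such cascades.

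Later work has mostly taken other approaches. In [5], conditions are given under which the price algorithm is optimal without self-regulation, and in [6], the patience of self-regulating users is modeled. The Shapley–Folkman lemma bounds the duality gap by the sum of the $L$ largest non-convexities, where $L$ is the number of links [7], [8], [9]. Related decomposition methods recover primal solutions by tightening constraints or by computing Carathéodory decompositions [10], [11], [12]. The Shapley–Folkman bound does not decrease with the number of users. Smoothness is known to give smaller gaps, both for a smooth aggregate cost [13], [14] and for smooth blocks with linear coupling [15]. We share with these three papers the idea that many smooth agents can cheaply absorb the jump of one agent. Their sharpest bounds rest on a Shapley–Folkman decomposition, and do not cover a sequence of irrevocable, uncoordinated departures.

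We analyze that sequence directly, for users that leave one at a time and have uniformly bounded parameters.

- If the sigmoidal users are flexible, $n$ departures on $R$ routes cost $O(\sqrt{Rn})$. No hypothesis on who leaves is needed (Proposition 2).
- This bound is attained for some order of departure (Proposition 3). Without flexibility, neither remedy suggested in [1] ensures asymptotic optimality (Proposition 4).
- Under a non-degeneracy condition, with randomly dispersed willingness to pay, the total loss on a fixed network tends to zero (Proposition 5 and Corollary 2). In this regime, users that see only their own route price do better than the Shapley–Folkman guarantee.

Section II gives the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. System Description and Basic Problem

There are $L$ links with capacities $C_l>0$ and $N$ users. User $i$ has a nonempty route $T(i)$ and a maximum rate $M_i$. Let $A$ be the $L\times N$ link–user incidence matrix. For $z\in\mathbb R^L$, write $z_{T(i)}=\sum_{l\in T(i)}z_l$.

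**Properties of the utility function:**

(U1) $U_i$ is increasing and twice continuously differentiable on $[0,M_i]$, and $U_i(0)=0$.

(U2) $U_i$ is either strictly concave or *sigmoidal*: $U_i''$ is positive before an interior inflection point and negative after it.

(U3) $M_i\le M$, $\;-U_i''\le\kappa$, and $v_i:=\sup_{x>0}U_i(x)/x\le P$.

Here $v_i$ is the maximum willingness to pay, denoted $\lambda_i^{max}$ in [1]. The problem is

$$\text{(A)}\qquad U^o=\max\Big\{\sum_i U_i(x_i)\;:\;Ax\le C,\ 0\le x_i\le M_i\Big\}.$$

For a price $p\ge0$, let $\pi_i(p)=\max_{0\le x\le M_i}\{U_i(x)-px\}$, and let $x_i(p)$ be the largest maximizer. We use the following standard facts (see [1, Section III-A]). The demand $x_i$ is non-increasing and vanishes for $p>v_i$, and $\pi_i(p)=\int_p^\infty x_i(s)\,ds$. The maximizer is unique and continuous in $p$, except for a sigmoidal user at $p=v_i$. There, the maximizers are $0$ and $x_i(v_i)>0$.

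Let $\underline v_i$ be the largest price at which $x_i(p)=M_i$. Since $U_i'(x_i(p))=p$ for $\underline v_i<p\le v_i$, (U3) gives

$$x_i(p)-x_i(q)\ge (q-p)/\kappa\qquad\text{for }\underline v_i\le p\le q\le v_i. \tag{1}$$

*Definition 1:* A sigmoidal user is *$w$-flexible* if $v_i-\underline v_i\ge w>0$.

A user is flexible for some $w$ exactly when $U_i(x)/x$ is maximized below $M_i$. The logistic utilities simulated in [1] have this property.

## III. Rate Control

### A. Dual Problem

For a set $S$ of users, define

$$Q_S(\lambda)=C^T\lambda+\sum_{i\in S}\pi_i(\lambda_{T(i)}),\qquad V(S)=\min_{\lambda\ge0}Q_S(\lambda).$$

The set $\Lambda(S)$ of minimizers is a nonempty compact convex subset of $[0,P]^L$. We call a sigmoidal user *marginal* at $\lambda$ if $\lambda_{T(i)}=v_i$.

By the subgradient optimality condition [16], $\lambda\ge 0$ belongs to $\Lambda(S)$ if and only if it has a *certificate*. This is a vector $y$, zero outside $S$, with the following properties.

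(C1) $y_i\in[0,x_i(v_i)]$ if $i\in S$ is marginal, and $y_i=x_i(\lambda_{T(i)})$ for the other $i\in S$.

(C2) $Ay\le C$ and $\lambda^T(C-Ay)=0$.

Given such a pair and any $\lambda'\ge0$, expanding $Q_S$ yields

$$Q_S(\lambda')-V(S)=\lambda'^T(C-Ay)+\sum_{i\in S}D_i,\qquad D_i=\int_{\lambda'_{T(i)}}^{\lambda_{T(i)}}\big(x_i(s)-y_i\big)\,ds. \tag{2}$$

Every term on the right is non-negative. If $\lambda'\in\Lambda(S)$, they all vanish. Hence a certificate for one minimizer is a certificate for every minimizer.

### B. Self-regulation and Its Distributed Implementation

The following is the process of [1, Section III-D], with simultaneous departures excluded.

*Definition 2:* A *departure sequence* of length $n$ consists of sets $S_0=\{1,\dots,N\},S_1,\dots,S_n$ and prices $\lambda^t\in\Lambda(S_t)$, where $S_{t+1}$ is obtained from $S_t$ by deleting one user that is marginal at $\lambda^t$. It is *complete* if no user in $S_n$ is marginal at $\lambda^n$.

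Every departure sequence extends to a complete one. At the end of a complete sequence, the demands of the remaining users form a certificate. They are therefore feasible, and their total utility is $U^*=V(S_n)$. By weak duality,

$$0\le U^o-U^*\le\Delta:=V(S_0)-V(S_n).$$

To implement the process, start from $\lambda^{(0)}=0$ and perform the following steps at iteration $m$.

(A1) Each remaining sigmoidal user increments a private counter if $|\lambda^{(m)}_{T(i)}-v_i|\le\delta$. It leaves for good when the counter reaches its threshold $th_i$.

(A2) The remaining users send at rates $x^{(m)}_i=x_i(\lambda^{(m)}_{T(i)})$, and the links set $\lambda^{(m+1)}=[\lambda^{(m)}-\alpha(C-Ax^{(m)})]^+$.

Step (A2) is that of [1]. Step (A1) is a variant: it tests the price instead of the received net utility, and the counted iterations need not be consecutive. We call an execution *$\tau$-spaced* if nobody leaves before iteration $\tau$ and any two departures are at least $\tau$ iterations apart.

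*Proposition 1:* Assume, as in [1, (U5)], that $-U_i''\ge c>0$ on $[x_i(v_i),M_i]$ for all $i$. For a given instance, every sufficiently small $\delta>0$, and then every sufficiently small $\alpha>0$, there is an integer $\tau$ such that:

(a) For any finite thresholds, the prices and rates converge, and the limiting rates are feasible.

(b) A $\tau$-spaced execution follows a complete departure sequence, and its utility converges to the corresponding $U^*$.

(c) If the thresholds are independent and uniform on $\{1,\dots,H\}$, the execution is $\tau$-spaced with probability at least $1-N^2\tau/H$.

*Proof:* See Appendix A. ■

### C. Efficiency of the Primal Solution

Our main result places no condition on the capacities, on ties between users, or on the order of departure.

*Proposition 2:* Suppose that the sigmoidal users are $w$-flexible and use at most $R$ distinct routes. Then every departure sequence of length $n$ satisfies

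$$\Delta\le \frac{5MP}{w}\sqrt{\kappa MP\,R\,n}.$$

*Proof:* See Appendix B. ■

Since $n\le N$, we obtain the conclusion of [1, Proposition 4] without its hypothesis on the departing users.

*Corollary 1:* Under the assumptions of Proposition 2, with $M,P,\kappa,w$ fixed, every complete departure sequence has $U^o-U^*=O(\sqrt{RN})$. Thus $U^*/U^o\to1$ whenever $U^o/\sqrt{RN}\to\infty$. On a fixed set of links with $U^o=\Omega(N)$, we have $U^*/U^o=1-O(N^{-1/2})$.

The proof balances two effects. If many similar users are active on the route of a departing user, they take over its bandwidth at small cost. Otherwise, the cost is charged to the sum of the largest values $v_j$ on that route, and this sum can only decrease.

### D. The Worst Case

The bound $O(\sqrt{RN})$ cannot be improved.

*Proposition 3:* For all integers $K\ge7$ and $g\ge1$, there is an instance with $R=L=4g$, $N=g(64K^2+4K)$, $M=3/2$, $P=3$, and $\kappa=5/2$, in which all users are $7/8$-flexible and some complete departure sequence has

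$$U^o-U^*\ge\frac{\sqrt{RN}}{17},\qquad \frac{U^*}{U^o}\le\frac{4K+1}{6K-6}.$$

*Proof:* See Appendix C. ■

Here $U^o=\Theta(\sqrt{RN})$, so the growth condition in Corollary 1 is needed. Adding $N$ identical concave users on a separate link of ample capacity shows that the rate $N^{-1/2}$ is also attained.

Flexibility cannot be dropped either. Let $L\ge2$, $K\ge1$, and $0<\eta<1/3$, and give link $l$ the capacity $K+l/L$. All users have $M_i=1$, and they are of two kinds.

- Each link has $K$ sigmoidal users that use only that link, with $x_i(v_i)=1$ and $v_i\in[1,1+\eta]$. An example is $U_i(x)=v_i(5x^2-2x^3)/3$.
- There are $K+2$ concave users that use all $L$ links, with $1+2\eta\le U_i'\le1+3\eta$.

*Proposition 4:* In every such instance, every complete departure sequence removes all the sigmoidal users, and

$$\frac{U^*}{U^o}\le\frac{(1+3\eta)(K+1)}{KL}.$$

*Proof:* See Appendix D. ■

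This holds for every order and for all utilities in the stated ranges. Hence staggered departures and small random perturbations, the two remedies in [1, Section III-E], do not prevent the loss, even on two links.

### E. Vanishing Loss in Non-degenerate Systems

We now give conditions under which cascades are short and cheap. They do not require every user to be flexible. Fix $\lambda^o\in\Lambda(S_0)$. Let $d$ be the maximum route length, and let $B$ be the maximum number of sigmoidal users on a link.

(N1) *Non-degeneracy.* For some $\rho,b>0$, the set $F$ of users with $\underline v_i\le(\lambda^o_{T(i)}-\rho)^+$ and $\lambda^o_{T(i)}+\rho<v_i$ satisfies $\sum_{i\in F}z_{T(i)}^2\ge b\|z\|^2$ for all $z$ in the column space of $A$.

(N2) *Dispersion.* For some $h,\phi\ge0$ and all $z\ge0$, at most $h+\phi B\sum_l z_l$ sigmoidal users satisfy $|v_i-\lambda^o_{T(i)}|\le z_{T(i)}$.

The users in $F$, whether concave or sigmoidal, respond smoothly to prices near $\lambda^o$. On a fixed network, (N1) holds with $b=\Omega(N)$ if every route in use carries $\Omega(N)$ such users.

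*Proposition 5:* Assume (N1) and (N2), and put

$$\sigma=\frac{\kappa M\sqrt d}{b},\qquad \bar n=2h+(\phi B\sigma)^2L\log_2^2(8L).$$

If $\sqrt d\,\sigma(\sqrt{\bar n}+2)<\rho$, then every departure sequence has length $n\le\bar n$, and

$$\Delta\le\frac{\kappa M^2d\,\bar n}{2b}.$$

*Proof:* See Appendix E. ■

*Corollary 2:* Fix $L,M,P,\kappa,\rho$ and $\gamma>0$, and let $N$ be large.

(a) If (N1) holds with $b\ge\gamma N$, every complete departure sequence has $U^o-U^*=O(1)$.

(b) Suppose that the routes are given and the values $v_i$ of the sigmoidal users are independent, with densities bounded by a constant $f$. Outside an event of probability at most $1/N$, if (N1) holds with $b\ge\gamma N$, then every complete departure sequence has length $O(\log N)$ and

$$U^o-U^*=O(\log N/N).$$

*Proof:* See Appendix F. ■

When $U^o=\Omega(N)$, part (b) gives a relative loss of $O(\log N/N^2)$, compared with the Shapley–Folkman guarantee of $O(1/N)$.

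## IV. Conclusion

For flexible users with bounded parameters that leave one at a time, the worst-case loss of self-regulation is of order $\sqrt{RN}$. Without flexibility it can be linear in $N$. On a fixed non-degenerate network with randomly dispersed willingness to pay, it tends to zero with high probability. Propositions 3 and 4 also show that, in the worst case, self-regulation is inferior to the $O(L)$ loss available through coordinated rounding [8].

The parameters $\delta$, $\alpha$, and $\tau$ depend on the instance, as does the step size in [1], and we have not given an explicit convergence time. We leave open whether a random order of departure improves the exponent $1/2$, and whether $R$ can be replaced by $L$ in Proposition 2.

## Appendix

### A. Proof of Proposition 1

A link whose price exceeds $P$ carries no traffic. So, for $\alpha\le1$, the prices stay in the box $[0,P+NM]^L$. Let $\Gamma$ bound $\|C-Ax\|$ over all rate vectors.

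For each set $S$ and sigmoidal user $i$, consider the distance from $v_i$ to the compact set $\{\lambda_{T(i)}:\lambda\in\Lambda(S)\}$. Let $\delta_0$ be the least positive such distance, or $1$ if there is none. Take $\delta<\delta_0/2$ and $\epsilon=\delta/\sqrt L$. By compactness, there is $\eta>0$ such that, for all $S$, we have $Q_S(\lambda)\ge V(S)+\eta$ at every point of the box at distance at least $\epsilon/2$ from $\Lambda(S)$. Take

$$\alpha\le\min\{1,\ \eta/\Gamma^2,\ \epsilon/(2\Gamma),\ c/(NL)\}.$$

While $S$ is unchanged, the usual subgradient inequality [16] gives

$$\operatorname{dist}^2(\lambda^{(m+1)},\Lambda(S))\le\operatorname{dist}^2(\lambda^{(m)},\Lambda(S))-2\alpha\big(Q_S(\lambda^{(m)})-V(S)\big)+\alpha^2\Gamma^2.$$

If the distance is at least $\epsilon/2$, its square falls by at least $\alpha\eta$. Otherwise, the next distance is at most $\epsilon/2+\alpha\Gamma\le\epsilon$. Choose $\tau>L(P+NM)^2/(\alpha\eta)$. After $\tau$ or more steps with the same $S$, the distance is then at most $\epsilon$.

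(a) There are finitely many departures, and the counter of each survivor is incremented finitely often. A step changes a route price by at most $\sqrt L\alpha\Gamma\le\delta/2$. Hence the price of each surviving sigmoidal user eventually stays above $v_i+\delta$ or stays below $v_i-\delta$.

Delete the users of the first kind, and restrict all other survivors to $[x_i(v_i),M_i]$. From some iteration on, (A2) is the gradient projection method for the dual function of this concave problem. The gradient of that function is Lipschitz with constant $NL/c$. By the choice of $\alpha$, the iteration map is non-expansive, and each step lowers the function by at least $\|\lambda^{(m+1)}-\lambda^{(m)}\|^2/(2\alpha)$.

The iterates are bounded, so the steps tend to zero and a cluster point $\lambda^*$ is a fixed point. Non-expansiveness gives $\lambda^{(m)}\to\lambda^*$. No survivor is marginal at $\lambda^*$, so the rates converge. The fixed-point equation is (C2), so the limiting rates are a certificate for $\lambda^*$.

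(b) Suppose that user $i$ leaves $S$ in a $\tau$-spaced execution. Then $v_i$ is within $\delta+\sqrt L\epsilon=2\delta<\delta_0$ of $\lambda_{T(i)}$ for some $\lambda\in\Lambda(S)$. By the definition of $\delta_0$, user $i$ is marginal at some point of $\Lambda(S)$. The limit $\lambda^*$ from (a) completes the sequence.

(c) Fix all thresholds except $th_i$, and consider the execution in which $i$ never leaves. It has the same prices as the actual execution up to and including the iteration at which $i$ leaves. Call an iteration bad if it lies in $[0,\tau)$, or in $[m,m+\tau)$ for an iteration $m$ at which another user leaves in this auxiliary execution. There are at most $N\tau$ bad iterations.

Different values of $th_i$ cannot make $i$ leave at the same iteration. So $i$ leaves at a bad iteration with probability at most $N\tau/H$. An execution that is not $\tau$-spaced has such a user, and a union bound finishes the proof. ■

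### B. Proof of Proposition 2

Assume $n\ge1$. The values $v_i$ of the sigmoidal users lie in $[w,P]$. Partition these users into at most $G=2RP/w$ groups, so that the users of a group have the same route and their values differ by at most $w/2$. Put $\beta=\kappa M/w$. By (1), $\beta\ge1$.

Fix an integer $K\ge2\beta$. In each group, take the $K$ largest values of the users that belong to $S$, padding with zeros if there are fewer than $K$. Let $\Phi(S)$ be the sum of all these values. Then $0\le\Phi(S)\le GKP$.

*Lemma 1:* If $i\in S$ is marginal at some $\lambda\in\Lambda(S)$, and $S'=S\setminus\{i\}$, then

$$V(S)-V(S')\le M\big(\Phi(S)-\Phi(S')\big)+\frac{\kappa M^2}{2K}.$$

*Proof:* Let $y$ be a certificate for $\lambda$, let $\lambda'\in\Lambda(S')$, and put $q=\lambda'_{T(i)}$. Since $V(S')=Q_S(\lambda')-\pi_i(q)$, identity (2) gives, for every $J\subseteq S$,

$$V(S)-V(S')\le M(v_i-q)^+-\sum_{j\in J}D_j. \tag{3}$$

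Let $u$ be the $K$-th largest value among the users of $S'$ in the group of $i$, or zero if there are fewer than $K$. Put $p=\min\{v_i,u\}$. Then $\Phi(S)-\Phi(S')=v_i-p$. If $q\ge p$, the lemma follows from (3) with $J=\emptyset$.

Suppose that $q<p$. Then $u>0$, and we take $J$ to be the $K$ users of largest value in $S'$ from this group. Each $j\in J$ has the route of $i$ and satisfies

$$\underline v_j\le v_j-w\le p-w/2,\qquad p\le v_j.$$

Also, $y_j\le x_j(v_i)\le x_j(s)$ for all $s\le v_i$. By (1) and monotonicity,

$$D_j\ge\int_q^p\big(x_j(s)-x_j(p)\big)\,ds\ge\frac1\kappa\int_0^{p-q}\min\{r,w/2\}\,dr.$$

Substituting in (3), we obtain

$$V(S)-V(S')\le M(v_i-p)+\int_0^{p-q}\Big(M-\frac K\kappa\min\{r,w/2\}\Big)dr.$$

Since $\kappa M/K\le w/2$, the integrand is non-positive for $r\ge\kappa M/K$. The integral is therefore at most $\kappa M^2/(2K)$. ■

We now prove Proposition 2. Summing Lemma 1 along the sequence gives

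$$\Delta\le MGKP+\frac{n\kappa M^2}{2K}.$$

Put $K_0=\sqrt{\beta Rn}/G$ and choose $K=\lceil2\beta+K_0\rceil\le3\beta+K_0$. Then $n\kappa M^2/(2K_0)=MP\sqrt{\beta Rn}$, so

$$\Delta\le MP\big(2\sqrt{\beta Rn}+6\beta RP/w\big).$$

By (3), we also have $\Delta\le MPn$. For $a,a'\ge0$, we have $\min\{n,a+a'\}\le a+\sqrt{a'n}$. Together with $P\ge w$, this gives

$$\Delta\le MP\big(2+\sqrt{6P/w}\big)\sqrt{\beta Rn}\le5MP\sqrt{\beta RnP/w},$$

which is the stated bound. ■

### C. Proof of Proposition 3

For $1\le s\le3$, define

$$W_s(x)=sx-\tfrac12x(x-1)^2,\qquad 0\le x\le\tfrac32.$$

This function is increasing, and it is sigmoidal because $W_s''(x)=2-3x$. It has $v=s$, $x(s)=1$, and $\underline v=W_s'(3/2)=s-7/8$. Since $-W_s''\ge1$ on $[1,3/2]$,

$$1\le x(p)\le1+(s-p)\qquad\text{for }0\le p\le s. \tag{4}$$

First let $g=1$. The links are the cells $(a,a')\in\{0,1\}^2$ of a $2\times2$ array, with capacities $K-\frac14+\frac{a+a'}2$. The routes are the two rows and the two columns. Put

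$$s_j=3-\frac{j}{32K},\qquad j=0,1,\dots,32K+1.$$

*Level $j$* consists of users with utility $W_{s_j}$. It has $K$ users on each row if $j$ is even, and $K$ users on each column if $j$ is odd.

We remove the levels $j=0,\dots,32K-1$ in turn. Suppose that the levels before $j$ are gone and the levels after $j$ are intact. The capacities are symmetric under transposition, so we may assume that level $j$ lies on the rows. Let the *state* be the numbers of level-$j$ users left on rows $0$ and $1$. For $1\le k\le K$, consider the following prices and loads.

| State | Row prices | Row loads | Column loads |
|---|---|---|---|
| $(k,k)$ | $s_j,\ s_{j+2}$ | $k-\frac38,\ k+\frac18$ | $K-k+\frac18,\ K-k+\frac58$ |
| $(k-1,k)$ | $s_{j+2},\ s_j$ | $k-\frac58,\ k-\frac18$ | $K-k+\frac38,\ K-k+\frac78$ |

Give each link half the price of its row. Both columns then have price $s_{j+1}$. The loads fill every link exactly, so (C2) holds. To verify (C1), divide the loads as follows.

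- Each column has a load in $(0,K)$. Share it equally among its $K$ marginal users of level $j+1$.
- The row with price $s_j$ has a load in $(0,k)$. Share it equally among its $k$ marginal users of level $j$.
- The other row has $k'\in\{k,k-1\}$ users of level $j$. By (4), their total demand lies in $[k',k'+\frac1{16}]$. The load is $k'+\frac18$ or $k'+\frac38$. Give the remainder, which lies in $(0,1)$, to a marginal user of level $j+2$.

All other users receive zero. Thus the prices are dual optimal, and a level-$j$ user on the row with price $s_j$ may leave. The state passes from $(k,k)$ to $(k-1,k)$ to $(k-1,k-1)$, until level $j$ is gone.

After level $32K-1$ is removed, complete the sequence arbitrarily. Every remaining user has $U_i(x)\le2x$ and uses two links, so

$$U^*\le\sum_lC_l=4K+1.$$

Serving $K-1$ users of level $0$ on each row at rate $1$ shows that $U^o\ge6K-6$.

For general $g$, take $g$ disjoint copies. The loss is at least $g(2K-7)\ge gK$, while $RN\le4g\cdot68gK^2<(17gK)^2$. ■

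### D. Proof of Proposition 4

We show by induction that the departures come from links $1,2,\dots,L,1,2,\dots$ in cyclic order. Suppose that $t<KL$ users have left in this way. Let $l$ be the link whose turn is next, and let $l'$ be its cyclic successor. If all remaining sigmoidal users send at rate $1$, the spare capacities, in cyclic order starting from $l$, are

$$\frac{t+1}L,\ \frac{t+2}L,\ \dots,\ \frac{t+L}L.$$

The total demand of the concave users falls continuously from $K+2$ to $0$ as their price goes from $1+2\eta$ to $1+3\eta$. Choose a price $p$ in this interval at which it equals $(t+2)/L$. Let $i$ be a remaining sigmoidal user of least value on link $l$. Set $\lambda_l=v_i$ and $\lambda_{l'}=p-v_i\in[\eta,3\eta]$, and set all other link prices to zero.

Give user $i$ the rate $1-1/L$, the other remaining sigmoidal users the rate $1$, and the concave users their demands. Exactly the links $l$ and $l'$ are full, so this allocation is a certificate.

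It is then a certificate for every dual optimum. At any dual optimum, therefore, user $i$ is marginal, the links other than $l$ and $l'$ have price zero, and the concave users pay a price in $[1+2\eta,1+3\eta]$. Hence the price of $l'$ is at most $3\eta<1$, and all marginal users are on link $l$. The sequence is not yet complete, and the next departure is from $l$. This finishes the induction.

At the end only concave users remain, so $U^*\le(1+3\eta)C_1\le(1+3\eta)(K+1)$. Serving all the sigmoidal users gives $U^o\ge KL$. ■

### E. Proof of Proposition 5

We first bound the total excursion of the prices. The argument is the classical dyadic chaining of Rademacher and Menshov, stopped after about $\log L$ scales.

*Lemma 2:* Let $\xi_0,\dots,\xi_n\in\mathbb R^L$ satisfy $\|\xi_t-\xi_s\|^2\le\sigma^2|t-s|$, and put $z_l=\max_t|(\xi_t-\xi_0)_l|$. Then $\|z\|\le\sigma\sqrt n\,\log_2(8L)$.

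*Proof:* Assume $n\ge1$. Let $j_0$ be the largest integer with $2^{j_0}\le\max\{1,n/L\}$, and let $j_1=\lfloor\log_2n\rfloor$. Write $t_j$ for $t$ rounded down to a multiple of $2^j$. Then

$$\xi_t-\xi_0=(\xi_t-\xi_{t_{j_0}})+\sum_{j=j_0}^{j_1}(\xi_{t_j}-\xi_{t_{j+1}}).$$

For each term, form the vector of coordinatewise maxima over $t$ of its absolute value. Each such vector has norm at most $\sigma\sqrt n$. For the first term, $t-t_{j_0}\le n/L$, so every coordinate is at most $\sigma\sqrt{n/L}$. For term $j$, the nonzero values are increments over non-overlapping subintervals of $[0,n]$, whose squared norms sum to at most $\sigma^2n$. Finally, $2^{j_0}>n/(2L)$, so the number of terms is $j_1-j_0+2\le\log_2(8L)$. ■

We now prove Proposition 5. Let $\Pi$ be the orthogonal projection onto the column space of $A$, and write $\|z\|_*=\|\Pi z\|$. Then $z_{T(i)}=(\Pi z)_{T(i)}$ and $|z_{T(i)}|\le\sqrt d\,\|z\|_*$. Put $\mu=b/\kappa$, $Q_t=Q_{S_t}$, $V_t=V(S_t)$, and

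$$\mathcal K=\{\lambda\ge0:\|\lambda-\lambda^o\|_*\le\rho/\sqrt d\}.$$

On $\mathcal K$, the price of each $i\in F$ lies in $[\underline v_i,v_i)$, so no user in $F$ is marginal. Suppose that $F\subseteq S$, $\lambda\in\Lambda(S)\cap\mathcal K$, and $\lambda'\in\mathcal K$. By (1), $D_i\ge(\lambda_{T(i)}-\lambda'_{T(i)})^2/(2\kappa)$ for $i\in F$. Hence (2) and (N1) give

$$Q_S(\lambda')\ge V(S)+\frac\mu2\|\lambda'-\lambda\|_*^2. \tag{5}$$

The segment from $\lambda^o$ to $\lambda^0$ consists of minimizers of $Q_0$. Applying (5) to its points near $\lambda^o$ shows that $\Pi\lambda^0=\Pi\lambda^o$. In particular, $\lambda^0\in\mathcal K$.

Suppose that $\lambda^0,\dots,\lambda^t\in\mathcal K$ and that user $i$ leaves at $\lambda^t$. Then $F\subseteq S_{t+1}$. For $\lambda\in\mathcal K$ and $r=\|\lambda-\lambda^t\|_*$, we have $\pi_i(\lambda_{T(i)})\le M\sqrt d\,r=\mu\sigma r$. By (5),

$$Q_{t+1}(\lambda)\ge V_t+\frac\mu2r(r-2\sigma)\ge V_t-\frac{\mu\sigma^2}2. \tag{6}$$

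*Step 1: a sequence whose prices all lie in $\mathcal K$ satisfies the bounds.* By (6), each departure lowers $V$ by at most $\mu\sigma^2/2=\kappa M^2d/(2b)$. For $s<t$, (5) gives

$$V_s=Q_s(\lambda^s)\ge Q_t(\lambda^s)\ge V_t+\frac\mu2\|\lambda^s-\lambda^t\|_*^2.$$

Hence $\|\lambda^s-\lambda^t\|_*^2\le\sigma^2(t-s)$. Apply Lemma 2 to $\xi_t=\Pi\lambda^t$. Every departing user satisfies $|v_i-\lambda^o_{T(i)}|\le z_{T(i)}$. By (N2) and the Cauchy–Schwarz inequality,

$$n\le h+\phi B\sigma\sqrt{Ln}\,\log_2(8L)\le h+\frac n2+\frac12(\phi B\sigma)^2L\log_2^2(8L).$$

Thus $n\le\bar n$, and the bound on $\Delta$ follows.

*Step 2: the prices never leave $\mathcal K$.* Suppose that $\lambda^0,\dots,\lambda^t\in\mathcal K$. Step 1, applied to this initial part, gives $\|\lambda^t-\lambda^o\|_*\le\sigma\sqrt{\bar n}$. By convexity, $Q_{t+1}\le V_t$ on the segment from $\lambda^t$ to $\lambda^{t+1}$.

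If $\|\lambda^{t+1}-\lambda^t\|_*>2\sigma$, this segment contains a point with $r$ slightly greater than $2\sigma$. That point lies in $\mathcal K$, since $\sigma(\sqrt{\bar n}+2)<\rho/\sqrt d$. There, (6) gives $Q_{t+1}>V_t$, a contradiction. Therefore $\|\lambda^{t+1}-\lambda^t\|_*\le2\sigma$, and $\lambda^{t+1}\in\mathcal K$. ■

### F. Proof of Corollary 2

In both parts, $\sigma=O(1/N)$ and $B\le N$.

(a) Condition (N2) always holds with $h=N$ and $\phi=0$. Then $\bar n=2N$, Proposition 5 applies for large $N$, and $\Delta=O(1)$.

(b) The vector $\lambda^o$ depends on the random values, so we prove (N2) for all $\lambda\in[0,P]^L$ at once. Assume $B\ge1$. Let $X(\lambda,z)$ count the sigmoidal users with $|v_i-\lambda_{T(i)}|\le z_{T(i)}$. Truncating each $z_l$ at $dP$ does not change this count, so we assume $z\in[0,dP]^L$.

Take the grid of multiples of $\eta=1/(fB)$. Round $\lambda$ down to a grid point $\lambda'$, and choose a grid point $z'$ with $z_l+\eta\le z'_l\le z_l+2\eta$. Then $X(\lambda,z)\le X':=X(\lambda',z')$. For a fixed grid pair, $X'$ is a sum of independent indicators, and

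$$\mathbb EX'\le2fB\sum_lz'_l\le2fB\sum_lz_l+4L.$$

Since $\mathbb E\,2^{X'}\le e^{\mathbb EX'}$, Markov's inequality gives $\Pr(X'\ge2\mathbb EX'+u)\le2^{-u}$. There are at most $(dPfB+3)^{2L}$ grid pairs. By a union bound, with probability at least $1-1/N$, condition (N2) holds with

$$\phi=4f,\qquad h=8L+2L\log_2(dPfB+3)+\log_2N.$$

Then $\phi B\sigma=O(1)$ and $\bar n=O(\log N)$. Proposition 5 applies for large $N$ and gives $\Delta=O(\log N/N)$. ■
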